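# Fixed-Confidence Best-Arm Identification for Causal Mediation Analysis with Many Mediator Values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to identify the treatment with the largest expected natural direct potential outcome when the mediator takes $M$ values. Shrivastava et al. (2026) showed that their Track-and-Stop algorithm attains the characteristic time $T^\star$ almost surely as the error probability $\delta$ tends to zero. We strengthen this limit to a bound on the expected sample size of a new algorithm, valid for every $\delta\le1/10$ and every $M$. With $L=\log(1/\delta)$, the leading term is $T^\star L$ up to a factor arbitrarily close to one. The remainder has order $T^\star\log\log T^\star+M\sqrt{T^\star}/\log(2+T^\star+M/L)$. We prove that neither term of the remainder can be reduced in the worst case, and that the earlier algorithm pays at least $MT^\star$. Our result needs no uniform lower bound on the mediator probabilities, no uniqueness of the optimal allocation, and no oracle for non-convex optimization.

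## 1 Introduction

A treatment $X$ can act on an outcome $Y$ directly or through a mediator $Z$, and mediation analysis separates the two routes (Pearl, 2001). The expected *natural direct potential outcome* (NDPO), $\mathbb E[Y_{x,Z_{x_0}}]$, scores treatment $x$ while the mediator behaves as it would under a baseline $x_0$.

Shrivastava, Kawakami, Komiyama and Tian (2026) posed the best-arm identification (BAI) problem for this score. They proved that any $\delta$-correct algorithm needs $T^\star\mathrm{kl}(\delta,1-\delta)$ samples in expectation. Their main theorem states that their algorithm, TaS-NDPO, matches this quantity almost surely as $\delta\to0$. It assumes that all probabilities are uniformly bounded below, that the optimal allocation is unique, and that a non-convex projection is computed exactly. It gives no bound at a given $\delta$ and none on the expectation.

The limit hides the cost of the mediator. Finite-confidence analyses of Track-and-Stop (Garivier and Kaufmann, 2016) and its relatives exist for one-parameter exponential families (Degenne et al., 2019; Poiani et al., 2025). They use likelihood-ratio thresholds that grow with the number of parameters, which here is $K(2M-1)$ for $K$ arms. We show that the threshold of TaS-NDPO forces at least $T^\star(L+2KM)$ samples on every instance.

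We give an algorithm that is $\delta$-correct on all models and satisfies

$$
\mathbb E[\tau_\delta]\le\Big(1+\frac1\kappa\Big)T^\star L+\kappa^{c}\left(T^\star\log\log(e^eT^\star)+\frac{M\sqrt{T^\star}}{\log(2+T^\star+M/L)}\right).\tag{1}
$$

Here $c$ is an absolute constant. The input $\kappa\ge K$ bounds the ratios of baseline to arm mediator probabilities and the inverse outcome probabilities, and it need not grow with $M$. Thus a mediator value costs slightly less than $\sqrt{T^\star}$ samples instead of $T^\star$. We also prove matching lower bounds for both terms of the remainder, including the logarithm and its dependence on $\delta$.

The closest results on large alphabets concern fixed samples. For an average treatment effect with $M$ strata and $n$ observations, Zeng et al. (2024) proved a lower bound of order $n^{-1/2}+M/(n\log n)$ on the error. Tan and Syrgkanis (2026) attained it under overlap. Both build on the polynomial method of Jiao et al. (2015) and Wu and Yang (2016, 2019), as we do. Lee and Weidner (2021) used one-sided polynomial bounds to dispense with overlap. Our contribution is to obtain such a rate in a sequential experiment, at every confidence level, while keeping the exact Kullback–Leibler constant $T^\star$.

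In the bandit literature, Shahverdikondori et al. (2025) and Abouei et al. (2026) study BAI with an observed intermediate variable, with the total effect as the objective. Cho and Kallus (2026) use covariates in BAI under an error guarantee that is only asymptotic.

## 2 Notation and Background

**Causal mediation analysis.** The arms are $0,\dots,K-1$, where $K\ge2$ and the baseline is $x_0=0$. The mediator takes values in a set $\mathcal Z$ of size $M$, and the outcome is binary. Pulling arm $x$ returns an independent draw of $(Z,Y)$ from $P_x=\mathbb P(\,\cdot\mid do(X=x))$.

A *collection* $R=(R_x)$ consists of one distribution on $\mathcal Z\times\{0,1\}$ per arm. We write $R_x(z)$ and $R_x(y|z)$ for marginals and conditionals, with $R_x(y|z)=1/2$ if $R_x(z)=0$. We put $\|R-R'\|=\max_x\|R_x-R'_x\|_1$. A *model* is a collection whose probabilities are all positive, and $\mathcal P$ is the set of models.

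If $Y_{x,z}$ is independent of $Z_{x'}$ for all $x,x',z$, then the expected NDPO equals

$$
\theta_P(x)=\sum_zP_x(1|z)P_0(z)
$$

(Shrivastava et al., 2026, Theorem 1). All our results concern $\theta_P$.

**Assumption 1 (Unique optimum).** The true model $P$ has a single maximizer $x^\star$ of $\theta_P$.

This assumption is in force throughout. We write $\Delta_{ab}=\theta_P(a)-\theta_P(b)$ and $\Delta=\min_{b\ne x^\star}\Delta_{x^\star b}$.

**Best-arm identification.** Let $\delta\le1/10$ and $L=\log(1/\delta)$. An algorithm stops after $\tau_\delta$ pulls. It is *$\delta$-correct* if, under every true model in $\mathcal P$, it stops with a wrong answer with probability at most $\delta$. For $a\ne b$ and $w\in\mathbb R_+^K$, let

$$
G_{ab}(R,w)=\inf\Big\{\sum_xw_x\mathrm{KL}(R_x\Vert Q_x):Q\in\mathcal P,\ \theta_Q(b)\ge\theta_Q(a)\Big\},
$$

and let $G(P,w)=\min_{b\ne x^\star}G_{x^\star b}(P,w)$. These functions are concave, nondecreasing and homogeneous in $w$. The characteristic time is defined by $1/T^\star(P)=\sup_{w\in\Sigma_K}G(P,w)$, where $\Sigma_K$ is the simplex.

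Taking $Q_x(1|z)=1/2$ shows that $G_{ab}\le\log2$ on $\Sigma_K$, so $T^\star>1$. By Theorem 2 of Shrivastava et al. (2026), every $\delta$-correct algorithm satisfies

$$
\mathbb E_P[\tau_\delta]\ge T^\star(P)\,\mathrm{kl}(\delta,1-\delta)\ge T^\star(P)\log\frac1{2.4\delta},\tag{2}
$$

where $\mathrm{kl}$ is the binary relative entropy.

## 3 Research Objective

We ask how closely (2) can be approached when $M$ is large.

**Definition 1 (Regular models).** The class $\mathcal P_\kappa$ consists of the models with

$$
P_0(z)\le\kappa P_x(z)\quad\text{and}\quad P_x(y|z)\ge1/\kappa\qquad\text{for all }x,z,y.
$$

Every model lies in some $\mathcal P_\kappa$. The uniform interior assumption of Shrivastava et al., with constant $\varepsilon$, implies regularity with $\kappa=1/\varepsilon$, but it also forces $1/\varepsilon\ge M$. In contrast, $\mathcal P_4$ allows arbitrarily many, arbitrarily rare mediator values.

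Read literally, their assumption also restricts the alternatives. We make no such restriction. Correctness is required on all of $\mathcal P$, and $T^\star$ is the unrestricted constant, as in their lower bound and their reduced optimization problem.

**Constants.** Fix $\kappa\ge\max\{K,4\}$ and set

$$
\epsilon=\frac1{100\kappa},\qquad\gamma=\kappa^{-c_0},\qquad\Sigma^\epsilon=\{w\in\Sigma_K:\min_xw_x\ge\epsilon/K\}.
$$

The letter $C$ denotes a power of $\kappa$ that may change between occurrences. Its exponent is absolute and does not depend on $c_0$. We then choose the absolute constant $c_0$ so that $C\gamma^{1/10}\le\epsilon$ for each of the finitely many such $C$. Mixing with the uniform allocation shows that $\sup_{w\in\Sigma^\epsilon}G(P,w)\ge(1-\epsilon)/T^\star$.

## 4 Connecting the Characteristic Time to Semiparametric Efficiency

With fewer than $M/\Delta^2$ samples, one cannot in general learn $P$ to accuracy $\Delta$. The next two results show that $G$ can still be learned. It suffices to know the gaps to a small relative error and $P$ to a small constant error. All proofs are in the appendices.

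With the convention $0/0=0$, define

$$
\begin{aligned}
V_{ab}(R,w)={}&\frac1{w_0}\sum_zR_0(z)\big(R_a(1|z)-R_b(1|z)\big)^2\\
&+\sum_{x\in\{a,b\}}\frac1{w_x}\sum_z\frac{\min\{R_0(z),\kappa R_x(z)\}^2}{R_x(z)}R_x(1|z)R_x(0|z).
\end{aligned}
$$

For a regular model, this is the variance of the efficient influence function of $\Delta_{ab}$ (Tchetgen Tchetgen and Shpitser, 2012), plus $\Delta_{ab}^2/w_0$.

**Proposition 1 (Small gaps).** Let $P\in\mathcal P_\kappa$ and $w\in\Sigma^\epsilon$, and write $V=V_{ab}(P,w)$.

(i) We have $1/C\le V\le C$, and $|V_{ab}(R,w)-V|\le C\|R-P\|$ for every collection $R$.

(ii) If $\Delta_{ab}>0$, then

$$
\frac{\Delta_{ab}^2}C\le G_{ab}(P,w)\le C\Delta_{ab}^2,\qquad\left|\frac{2V\,G_{ab}(P,w)}{\Delta_{ab}^2}-1\right|\le C\Delta_{ab}.
$$

In particular,

$$
\Delta^{-2}/C\le T^\star(P)\le C\Delta^{-2}.\tag{3}
$$

**Proposition 2 (Dimension-free continuity).** For all collections $R,R'$ and all $w\in\Sigma_K$,

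$$
|G_{ab}(R,w)-G_{ab}(R',w)|\le8\sqrt{\|R-R'\|}.
$$

## 5 Sample Complexity Lower Bounds

**Theorem 1 (Necessary remainder).** For each $K$ there are constants $c_K,T_K>0$ such that the following hold for every $M$, every $\delta\le1/10$ and every $\delta$-correct algorithm.

(i) For every $T\ge T_K$, some $P\in\mathcal P_4$ with $T^\star(P)\le T$ satisfies

$$
\mathbb E_P[\tau_\delta]\ge c_K\left(TL+\frac{M\sqrt T}{\log(2+T+M/L)}\right).
$$

(ii) There are models in $\mathcal P_4$ with arbitrarily large $T^\star$ for which $\mathbb E_P[\tau_\delta]\ge c_KT^\star\log\log T^\star$.

Part (i) uses moment matching. Part (ii) is the phenomenon found by Farrell (1964), and we include its short proof for this setting.

**The cost of the earlier stopping rule.** After $t$ pulls, let $\hat P$ be the empirical collection, $\mathbf N=(N_x)$ the vector of pull counts, and $\hat x$ the empirical best arm. TaS-NDPO returns $\hat x$ once

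$$
\min_{b\ne\hat x}G_{\hat xb}(\hat P,\mathbf N)\ge\log\frac{\pi^2t^{2+2KM}}\delta+6KM\log(t+1).\tag{4}
$$

**Proposition 3.** With any sampling rule, the stopping rule (4) gives $\mathbb E_P[\tau_\delta]\ge T^\star(P)(L+2KM)$.

## 6 A Debiased Track-and-Stop Algorithm

Our algorithm keeps the Track-and-Stop pattern of estimating an allocation, sampling and testing. It has two further ingredients.

**(i) One-sided bias correction.** Empty cells $(x,z)$ bias the plug-in gap estimate by up to order $M/n$. We reduce this bias by a logarithmic factor and give it a known sign. The sign makes the resulting test valid without overlap.

**(ii) Two tests.** A Bernstein test on the corrected estimate has the right constant for small gaps. A likelihood-ratio test has the right constant for large gaps, and there it needs only an approximate projection.

### 6.1 Debiased Estimates

A *batch* of size $n>0$ with allocation $w$ pulls each arm $x$ an independent number $N_x\sim\mathrm{Poisson}(n_x)$ of times, where $n_x=nw_x$. The counts $N_{x,z,y}$ are then independent Poisson variables. Let $N_{x,z}=N_{x,z,0}+N_{x,z,1}$. Let $\hat P$ be the empirical collection, taken to be uniform on an arm with no samples.

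Given a *level* $\ell\ge1$, set

$$
r=n/\ell,\qquad k=\big\lceil\tfrac1{20}\log_9(2+r)\big\rceil,\qquad B=9^k.
$$

Let $\mathcal L_k(u)=\sum_j\binom kj(-u)^j/j!$ be the Laguerre polynomial, and define $g_0,g_1,\dots$ by

$$
\Big(\frac{1-\mathcal L_k(u)}{ku}\Big)^2=\sum_{j\ge0}g_j\frac{u^j}{j!}.
$$

Call a cell $(x,z)$ *light* if $x\ne0$ and $N_{0,z}\le B$. Define

$$
\hat p_z=\frac{N_{0,z}}{n_0},\qquad
\omega_{x,z}=\frac{\min\{N_{0,z},BN_{x,z}\}}{n_0},\qquad
\omega'_{x,z}=\begin{cases}\hat p_z(1-g_{N_{x,z}})&\text{if }(x,z)\text{ is light},\\ \omega_{x,z}&\text{otherwise}.\end{cases}
$$

The gap estimate is

$$
\hat\Delta_{ab}=\sum_z\big[\omega'_{a,z}\hat P_a(1|z)+\omega'_{b,z}\hat P_b(0|z)-\hat p_z\big].
$$

### 6.2 Computation of the Allocation

**Proposition 4 (Approximate projection).** There is a function $\tilde G_{ab}(R,\cdot)$, a minimum of finitely many nonnegative linear functions, such that

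$$
G_{ab}(R,w)\le\tilde G_{ab}(R,w)\le G_{ab}(R,w)+\gamma^4\sum_xw_x.
$$

Its value and a minimizing linear function can be computed with $\mathrm{poly}(\kappa,M)$ arithmetic operations and logarithms.

A *pilot* is a batch with uniform allocation and level $1$. From a pilot we choose $a\in\arg\max_x\min_{b\ne x}\hat\Delta_{xb}$ and set, for $b\ne a$,

$$
\hat G_b(w)=\begin{cases}\hat\Delta_{ab}^2\big/\big(2V_{ab}(\hat P,w)\big)&\text{if }\hat\Delta_{ab}\le\gamma,\\ \tilde G_{ab}(\hat P,w)&\text{otherwise}.\end{cases}
$$

The first expression is read as $0$ if $V_{ab}$ vanishes. The pilot returns an allocation $\hat w\in\Sigma^\epsilon$ that maximizes $\hat G=\min_b\hat G_b$ over $\Sigma^\epsilon$ up to a factor $1-\epsilon$. Appendix B computes one in polynomial time.

### 6.3 Sampling Rule

Let $t_0=0$ and $t_i=(1+\epsilon)^i$ for $i\ge1$. Round $i$ draws a fresh pilot of size $\epsilon^2t_i$, which returns $\hat w_i$. It then draws a main batch of size $t_i-t_{i-1}$ with allocation $\hat w_i$.

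For the analysis we let sampling continue forever. Conditionally on the pilots, the first $i$ main batches together form a batch of size $t_i$ with allocation

$$
\bar w_i=\sum_{j\le i}\frac{t_j-t_{j-1}}{t_i}\hat w_j\in\Sigma^\epsilon.
$$

As observed by Degenne and Koolen (2019), averaging and concavity remove the need for a unique optimal allocation.

### 6.4 Stopping Rule

For a batch with level $\ell$, set

$$
\beta=\ell+3\sum_x\sqrt{MN_x},\qquad\rho=\min\Big\{1,\sqrt{\beta/\min_xN_x}\Big\},
$$

$$
\mathrm{rad}(v,s)=\sqrt{2vs}+\frac{Bs+2B^2\sqrt{Ms}}{n_0}.
$$

Following the idea of Berger and Boos (1994), we maximize the unknown variance over a coarse confidence set:

$$
\begin{aligned}
\hat v_{ab}={}&\frac1{n_0}\Big(\rho+\sum_z\hat P_0(z)\big(\hat P_a(1|z)-\hat P_b(1|z)\big)^2\Big)\\
&+\sum_{x\in\{a,b\}}\max_h\sum_z\Big[\frac{2\hat P_0(z)h_z}{n_0}+\frac{\omega_{x,z}^2}{N_{x,z}}\big(\hat P_x(1|z)\hat P_x(0|z)+h_z\big)\Big].
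\end{aligned}
$$

Each maximum is over $h\in[0,1]^{\mathcal Z}$ with $\sum_z\hat P_x(z)h_z\le\rho$, which is a fractional knapsack problem. We say that $a$ *beats* $b$ if

$$
\tilde G_{ab}(\hat P,\mathbf N)-\gamma^4\sum_xN_x>\beta\qquad\text{or}\qquad\hat\Delta_{ab}>\mathrm{rad}(\hat v_{ab},\ell).\tag{5}
$$

> **Algorithm 1 (Debiased Track-and-Stop).** The inputs are $\delta$ and $\kappa$. For $i=1,2,\dots$:
>
> 1. Draw the pilot of round $i$ and compute $\hat w_i$.
> 2. Draw the main batch of round $i$.
> 3. Set $L_i=\log(2Ki^2/\delta)$ and $\ell_i=L_i+\log(4+2L_i)$.
> 4. Evaluate (5) on the pooled main batches, with $n=t_i$, $w=\bar w_i$ and $\ell=\ell_i$.
> 5. If some arm beats every other arm, return it.

Apart from collecting the samples, round $i$ uses $\mathrm{poly}(\kappa,M,i)$ operations.

## 7 Theoretical Guarantees

**Theorem 2 ($\delta$-correctness).** Algorithm 1 is $\delta$-correct on all of $\mathcal P$, whether or not the true model lies in $\mathcal P_\kappa$.

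The sample complexity bound rests on three lemmas. In each, $P\in\mathcal P_\kappa$ and the allocation $w$ lies in $\Sigma^\epsilon$.

**Lemma 1 (Accuracy of a batch).** Let $1\le\ell\le n$ and $0<s\le n$, and put

$$
\chi=\min\Big\{1,\sqrt{\frac{M+s}n}\Big\},\qquad\zeta=\frac M{n\log(2+r)}+\frac{r^{1/4}(s+\ell)}n.
$$

With probability at least $1-Ce^{-s/2}$, both of the following hold.

(a) We have $\|\hat P-P\|\le C\chi$, and $|N_x/n_x-1|\le C\chi$ for all $x$.

(b) If $r\ge\gamma^{-3}$, then for all $a\ne b$,

$$
|\hat\Delta_{ab}-\Delta_{ab}|\le C\big(\sqrt{s/n}+\zeta\big),\qquad
\mathrm{rad}(\hat v_{ab},\ell)\le\sqrt{\frac{2V_{ab}(P,w)+C(\rho+\chi)}r}+C\zeta.
$$

**Lemma 2 (Power of the stopping rule).** Suppose that

$$
rG(P,w)\ge1+5\epsilon\qquad\text{and}\qquad M\le\gamma^{20}\Delta n\log(2+r).
$$

Then $x^\star$ beats every other arm with probability at least $1-C\exp(-\gamma^{20}\Delta\sqrt n/2)$.

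**Lemma 3 (Quality of the allocation).** Suppose that a pilot has size $m\ge\gamma^{-20}(\Delta^{-2}+M)$ and that $M\le\gamma^{20}\Delta m\log(2+m)$. Then $G(P,\hat w)\ge(1-4\epsilon)/T^\star(P)$ with probability at least $1-C\exp(-\gamma^{20}\Delta\sqrt m/2)$.

**Theorem 3 (Finite-confidence optimality).** There is an absolute constant $c$ with the following property. For all $K\ge2$, $M\ge1$, $\kappa\ge\max\{K,4\}$ and $\delta\le1/10$, and every $P\in\mathcal P_\kappa$ satisfying Assumption 1, Algorithm 1 has

$$
\mathbb E_P[\tau_\delta]\le\Big(1+\frac1\kappa\Big)T^\star L+\kappa^{c}\left(T^\star\log\log(e^eT^\star)+\frac{M\sqrt{T^\star}}{\log(2+T^\star+M/L)}\right),
$$

where $T^\star=T^\star(P)$.

Letting $\kappa$ grow slowly gives exact asymptotic optimality, with no knowledge of the regularity of $P$.

**Corollary 1 (Asymptotic optimality).** Let $j=\lceil L\rceil$, and run Algorithm 1 with confidence parameter $e^{-j}$ and $\kappa=K+4+\log j$. Every $P\in\mathcal P$ satisfying Assumption 1 then has

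$$
\lim_{\delta\to0}\frac{\mathbb E_P[\tau_\delta]}{\mathrm{kl}(\delta,1-\delta)}=T^\star(P),\qquad
\limsup_{\delta\to0}\frac{\tau_\delta}{\mathrm{kl}(\delta,1-\delta)}\le T^\star(P)\quad\text{a.s.}
$$

The second statement holds under any coupling of the runs for different $j$.

**How many mediator values are affordable.** Fix $K$ and $\kappa$, and consider models in $\mathcal P_\kappa$ with $T^\star\le T$, where $T\ge T_K$ and $\log\log(e^eT)=o(L)$. The remainder in Theorem 3 is $o(TL)$ whenever

$$
M=o\big(L\sqrt T\log(2+T)\big).
$$

If instead $M/(L\sqrt T\log(2+T))\to\infty$, Theorem 1 shows that no algorithm achieves $O(TL)$ on all these models. By Proposition 3, TaS-NDPO can be first-order optimal only when $M=o(L)$.

## 8 Conclusion

For fixed $K$ and $\kappa$, we have determined the worst-case order of the remainder that accompanies a nearly exact leading term in NDPO identification. The exponents $c_0$ and $c$ are large and have not been optimized, and we have not run experiments. The best dependence on $K$ and on the overlap remains open, as does an instance-wise version of the term involving $M$.

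## References

- Abouei, A. M., Shahverdikondori, M., Emamjomeh, E., and Kiyavash, N. (2026). Best arm identification with unknown post-action context distribution. arXiv:2611.33024.
- Berger, R. L., and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *JASA* 89.
- Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Cho, B. M., and Kallus, N. (2026). Exploration in the limit. arXiv:2601.00084.
- Degenne, R., and Koolen, W. M. (2019). Pure exploration with multiple correct answers. *NeurIPS*.
- Degenne, R., Koolen, W. M., and Ménard, P. (2019). Non-asymptotic pure exploration by solving games. *NeurIPS*.
- Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35.
- Garivier, A., and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. *COLT*.
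- Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory* 61.
- Lee, S., and Weidner, M. (2021). Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243.
- Pearl, J. (2001). Direct and indirect effects. *UAI*.
- Poiani, R., Bernasconi, M., and Celli, A. (2025). Non-asymptotic analysis of (Sticky) Track-and-Stop. arXiv:2505.22475.
- Rivlin, T. J. (1990). *Chebyshev Polynomials*, 2nd ed. Wiley.
- Shahverdikondori, M., Abouei, A. M., Rezaeimoghadam, A., and Kiyavash, N. (2025). Pure exploration beyond reward feedback: the role of post-action context. arXiv:2502.03061.
- Shrivastava, H., Kawakami, Y., Komiyama, J., and Tian, J. (2026). Fixed-confidence best-arm identification for causal mediation analysis. *UAI*; arXiv:2607.04315.
- Szegő, G. (1975). *Orthogonal Polynomials*, 4th ed. AMS.
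- Tan, J., and Syrgkanis, V. (2026). CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.
- Tchetgen Tchetgen, E. J., and Shpitser, I. (2012). Semiparametric theory for causal mediation analysis. *Ann. Statist.* 40.
- Wu, Y., and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory* 62.
- Wu, Y., and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.
- Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## A Stopping Condition

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Chapter 2). Let $S$ have variance $v$. Suppose it is either a sum of independent centered variables bounded in absolute value by $b$, or a centered linear combination of independent Poisson variables with coefficients in $[-b,b]$. Then

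$$
\mathbb P\big(S>\sqrt{2vs}+bs/3\big)\le e^{-s}.
$$

### A.1 Bias and deviation of the gap estimate

**Lemma 4.** We have $g_0=1$ and $|g_j|\le B$. For $N\sim\mathrm{Poisson}(u)$, the function $\psi(u)=\mathbb E[g_N]$ satisfies $0\le\psi(u)\le1$ and $u\psi(u)\le2/k$.

*Proof.* Write

$$
S(u)=\frac{1-\mathcal L_k(u)}{ku}=\sum_j\frac{(-1)^j}{(j+1)^2}\binom{k-1}j\frac{u^j}{j!}.
$$

Squaring gives $g_0=1$ and $|g_j|\le2^j\binom{2k-2}j\le3^{2k-2}$.

Next, $|\mathcal L_j(u)|\le e^{u/2}$ for $u\ge0$ (Szegő, 1975, (7.21.3)), and $\mathcal L_k'=-\sum_{j<k}\mathcal L_j$. Hence $e^{-u/2}|S(u)|\le\min\{1,2/(ku)\}$. The remaining claims follow from $\psi(u)=e^{-u}S(u)^2$. ∎

Fix $P\in\mathcal P$ and $a\ne b$. Put $\mu_{a,z}=P_a(1|z)$ and $\mu_{b,z}=P_b(0|z)$, with empirical versions $\hat\mu_{x,z}$. Put $d_z=P_a(1|z)-P_b(1|z)$. For $x\in\{a,b\}$,

$$
\omega'_{x,z}\hat\mu_{x,z}-\hat p_z\mu_{x,z}=\omega_{x,z}(\hat\mu_{x,z}-\mu_{x,z})+\xi_{x,z},
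$$

where

$$
\xi_{x,z}=\begin{cases}-\hat p_z\,g_{N_{x,z}}\hat\mu_{x,z}&\text{in a nonempty light cell},\\-\hat p_z\mu_{x,z}&\text{in an empty light cell},\\-(\hat p_z-\omega_{x,z})\mu_{x,z}&\text{in any other cell}.\end{cases}
$$

Given the data of arm $0$, the variables $\xi_{x,z}$ of the light cells are independent. They are bounded in absolute value by $B^2/n_0$ and have means $\bar\xi_{x,z}=-\hat p_z\mu_{x,z}\psi(n_xP_x(z))\le0$. Therefore

$$
\hat\Delta_{ab}-\Delta_{ab}=A_1+A_2+A_3-A_4,\tag{6}
$$

where, with $x$ ranging over $\{a,b\}$,

$$
A_1=\sum_z(\hat p_z-P_0(z))d_z,\qquad A_2=\sum_{x,z}\omega_{x,z}(\hat\mu_{x,z}-\mu_{x,z}),
$$

$$
A_3=\sum_{\text{light}}(\xi_{x,z}-\bar\xi_{x,z}),\qquad A_4=-\sum_{\text{light}}\bar\xi_{x,z}-\sum_{\text{other}}\xi_{x,z}\ge0.
$$

Let $v_{ab}=v_1+v_2$, where

$$
v_1=\frac1{n_0}\sum_zP_0(z)d_z^2,\qquad v_2=\sum_{x,z}\frac{\omega_{x,z}^2}{N_{x,z}}\mu_{x,z}(1-\mu_{x,z}).
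$$

**Lemma 5.** For every $s>0$ and either choice of sign,

$$
\mathbb P\big(\pm(A_1+A_2+A_3)>\mathrm{rad}(v_{ab},s)\big)\le(2+s)e^{-s}.
$$

*Proof.* For $i=1,2$, let $E_i$ be the least $u\ge0$ with $\pm A_i\le\sqrt{2v_iu}+Bu/n_0$. Bernstein's inequality gives $\mathbb P(E_1>u)\le e^{-u}$.

The cell counts $N_{x,z}$ determine $E_1$ and $v_2$. Given these counts, $A_2$ is a sum of independent centered terms bounded by $B/n_0$, with variance $v_2$. So $E_2$ satisfies the same tail bound conditionally.

It follows that $E_1+E_2$ is stochastically dominated by a sum of two independent standard exponential variables. It exceeds $s$ with probability at most $(1+s)e^{-s}$. When it does not, Cauchy–Schwarz gives $\pm(A_1+A_2)\le\sqrt{2v_{ab}s}+Bs/n_0$.

Finally, $A_3$ has at most $2M$ terms. Hoeffding's inequality gives $\mathbb P(\pm A_3>2B^2\sqrt{Ms}/n_0)\le e^{-s}$. ∎

### A.2 Proof of Theorem 2

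**Step 1: the coarse confidence set.** Condition on the pilots and fix a round. Given $\mathbf N$, each possible value of $\hat P$ has probability at most $\exp(-\sum_xN_x\mathrm{KL}(\hat P_x\Vert P_x))$. The number of possible values is

$$
\prod_x\binom{N_x+2M-1}{N_x}\le\exp\Big(3\sum_x\sqrt{MN_x}\Big),
$$

because $\log\binom{p+q}p\le p\log(1+q/p)+q\log(1+p/q)\le2\sqrt{pq}$. Hence the event

$$
\mathcal E=\Big\{\sum_xN_x\mathrm{KL}(\hat P_x\Vert P_x)\le\beta\Big\}
$$

has probability at least $1-e^{-\ell}$.

**Step 2: the variance bound.** On $\mathcal E$, Pinsker's inequality shows that $h_z=|\hat P_x(1|z)-P_x(1|z)|$ is feasible in the definition of $\hat v_{ab}$. It also gives $\sum_z(P_0(z)-\hat P_0(z))d_z^2\le\rho$. The map $u\mapsto u^2$ is $2$-Lipschitz on $[-1,1]$, and $u\mapsto u(1-u)$ is $1$-Lipschitz on $[0,1]$. Hence $v_{ab}\le\hat v_{ab}$ on $\mathcal E$.

**Step 3: the error probability.** A wrong answer requires some $a\ne x^\star$ to beat $b=x^\star$. On $\mathcal E$, the first test in (5) cannot succeed, since $P$ is feasible for $G_{ab}$. By (6) and Step 2, the second test can succeed only if $A_1+A_2+A_3>\mathrm{rad}(v_{ab},\ell)$. By Lemma 5, the error probability in round $i$ is at most

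$$
K(2+\ell_i)e^{-\ell_i}\le Ke^{-L_i}=\frac\delta{2i^2}.
$$

These bounds sum to less than $\delta$. ∎

## B Implementation of the Optimization Steps

**Proof of Proposition 4.** As in the three-arm reduction of Shrivastava et al., the constraint involves only $q(z)=Q_0(z)$ and $\nu_x(z)=Q_x(1|z)$ for $x\in\{a,b\}$. By the chain rule, $G_{ab}(R,w)$ is the infimum of

$$
w_0\sum_zR_0(z)\log\frac{R_0(z)}{q(z)}+\sum_{x\in\{a,b\}}w_x\sum_zR_x(z)\,\mathrm{kl}\big(R_x(1|z),\nu_x(z)\big)
$$

subject to $\sum_zq(z)(\nu_b(z)-\nu_a(z))\ge0$.

Let $t=\gamma^4/4$ and $J=\lceil6M/t\rceil$. Define $\tilde G_{ab}$ by restricting all variables to multiples of $1/J$, with $q>0$ and $0<\nu_x<1$. Clearly $\tilde G_{ab}\ge G_{ab}$.

Given a feasible $(q,\nu_a,\nu_b)$, choose grid points, coordinate by coordinate, with

$$
\nu_a'-(1-t)\nu_a\in(0,t/3],\qquad\nu_b'-(1-t)\nu_b\in[2t/3,t).
$$

Choose also a grid distribution $q'\ge(1-t/6)q$, which exists because $M/J\le t/6$. The new point is feasible, since

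$$
\sum_zq'(\nu_b'-\nu_a')\ge(1-t/6)t/3-t/6\ge0.
$$

Each of $q$, $\nu_x$ and $1-\nu_x$ keeps at least a fraction $1-t$ of its value. So the objective grows by at most $-2\log(1-t)\sum_xw_x\le\gamma^4\sum_xw_x$.

The grid problem is solved by dynamic programming over $z$. The state consists of the partial sums of $q$ and of $q(\nu_b-\nu_a)$. There are $O(J^3)$ states and $O(J^3)$ choices per state, so $O(MJ^6)$ operations suffice. ∎

**The allocation.** The function $V_{ab}(\hat P,\cdot)$ has the form $\sum_x\sigma_x^2/w_x$. When it is nonzero, its reciprocal is $\min\{\sum_xw_xh_x^2:\sum_x\sigma_xh_x=1\}$. Thus $\hat G$ is a minimum of nonnegative linear functions, and a minimizing one is computable.

Unless $\hat G$ is identically zero, $\log\hat G$ is concave on $\Sigma^\epsilon$ and has computable supergradients of norm at most $K/\epsilon$. Projected supergradient ascent finds $\hat w$ in $O(K^2/\epsilon^4)$ steps.

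## C Proofs

### C.1 Proof of Proposition 1

**Step 1: Lipschitz bounds.** For any collection $R$,

$$
P_x(z)\big(P_x(1|z)-R_x(1|z)\big)=R_x(0|z)\,(P_x-R_x)(z,1)-R_x(1|z)\,(P_x-R_x)(z,0).
$$

Consequently,

$$
\sum_zP_x(z)\,|P_x(1|z)-R_x(1|z)|\le\|P-R\|.\tag{7}
$$

The map $(p,q)\mapsto\min\{p,\kappa q\}^2/q$ is $C$-Lipschitz on $\mathbb R_+^2$. So replacing the marginals of $R$ by those of $P$ changes $V_{ab}$ by at most $C\|P-R\|$. Both $P_0(z)$ and $P_0(z)^2/P_x(z)$ are at most $\kappa^2P_x(z)$. By (7), replacing the conditionals afterwards also costs at most $C\|P-R\|$.

The bounds on $V$ follow from $1\le\sum_zP_0(z)^2/P_x(z)\le\kappa$ and $P_x(1|z)P_x(0|z)\ge1/(2\kappa)$. This proves (i).

Inequality (7) also gives $|\theta_Q(x)-\theta_P(x)|\le(\kappa+1)\|Q-P\|$. Pinsker's inequality then yields $G_{ab}\ge\Delta_{ab}^2/C$. Since $G_{ab}\le\log2$, it remains to prove the last inequality of (ii) when $\Delta_{ab}\le1/C$.

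**Step 2: a first-order expansion.** Let $\sigma_a=1$, $\sigma_b=-1$, and $\sigma_x=0$ otherwise. With $d_z$ as in Appendix A, define

$$
\phi_x(z,y)=\mathbf 1\{x=0\}(d_z-\Delta_{ab})+\sigma_x\frac{P_0(z)}{P_x(z)}\big(y-P_x(1|z)\big).
$$

Then $\mathbb E_{P_x}\phi_x=0$ and $|\phi_x|\le C$. Moreover $V':=\sum_x\mathbb E_{P_x}[\phi_x^2]/w_x$ equals $V-\Delta_{ab}^2/w_0$. For any model $Q$, direct expansion gives

$$
\theta_Q(a)-\theta_Q(b)=\Delta_{ab}+\sum_x\mathbb E_{Q_x}\phi_x+\mathrm{Rem},
$$

$$
\mathrm{Rem}=\sum_{x,z}\sigma_x\Big(Q_0(z)-\frac{P_0(z)}{P_x(z)}Q_x(z)\Big)\big(Q_x(1|z)-P_x(1|z)\big).
$$

The first bracket has absolute value at most $|Q_0(z)-P_0(z)|+\kappa|Q_x(z)-P_x(z)|$. For $x'\in\{0,x\}$, put $h_z=|\sqrt{Q_{x'}(z)}-\sqrt{P_{x'}(z)}|$. Then

$$
|Q_{x'}(z)-P_{x'}(z)|\le h_z^2+2h_z\sqrt{P_{x'}(z)},\qquad\sum_zh_z^2\le\mathrm{KL}(P_{x'}\Vert Q_{x'}).
$$

Regularity and Pinsker's inequality give $\sum_zP_{x'}(z)(Q_x(1|z)-P_x(1|z))^2\le\kappa\,\mathrm{KL}(P_x\Vert Q_x)$. By Cauchy–Schwarz, $|\mathrm{Rem}|\le C\mathcal D(Q)$, where $\mathcal D(Q)=\sum_xw_x\mathrm{KL}(P_x\Vert Q_x)$.

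**Step 3: the upper bound.** For $0\le\lambda\le1/C$, the collection $Q_x=P_x(1-\lambda\phi_x/w_x)$ is a model. It satisfies

$$
\mathcal D(Q)\le\lambda^2V'/2+C\lambda^3,\qquad\theta_Q(a)-\theta_Q(b)\le\Delta_{ab}-\lambda V'+C\lambda^2.
$$

It is therefore feasible for some $\lambda\le(1+C\Delta_{ab})\Delta_{ab}/V'$. Hence $G_{ab}\le(1+C\Delta_{ab})\Delta_{ab}^2/(2V')$.

**Step 4: the lower bound.** Let $Q$ be feasible and let $\lambda=\Delta_{ab}/V'$. Apply $\log u\le u-1$ to $u=(1+\lambda\phi_x/w_x)Q_x/P_x$, and then use Step 2:

$$
\begin{aligned}
\mathcal D(Q)&\ge\sum_xw_x\mathbb E_{P_x}\log(1+\lambda\phi_x/w_x)-\lambda\sum_x\mathbb E_{Q_x}\phi_x\\
&\ge-\lambda^2V'/2-C\lambda^3+\lambda\Delta_{ab}-C\lambda\mathcal D(Q).
\end{aligned}
$$

Thus $G_{ab}\ge(1-C\Delta_{ab})\Delta_{ab}^2/(2V')$. Since $|V'/V-1|\le C\Delta_{ab}^2$, part (ii) follows. ∎

### C.2 Proof of Proposition 2

Let $t=\|R-R'\|$. Since $G_{ab}\le\log2$, we may assume $0<t\le1/2$. Given a feasible $Q$, define a model $Q'$ by

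$$
Q'_x(z)=(1-t/4)Q_x(z)+(t/4)R'_x(z),\qquad Q'_x(1|z)=(1-t)Q_x(1|z)+tu_x,
$$

where $u_b=3/4$ and $u_x=1/4$ for $x\ne b$. It is feasible, because $\theta_{Q'}(b)-\theta_{Q'}(a)\ge(1-t/4)t/2-t/4\ge0$.

Pointwise, $Q'_x\ge(1-t)^2Q_x$ and $Q'_x\ge t^2R'_x/16$. So $h=t+R'_x/Q'_x$ takes values in $[t,17/t^2]$ and has mean $1+t$ under $Q'_x$. The variational formula for KL divergence gives

$$
\begin{aligned}
\mathrm{KL}(R_x\Vert Q_x)+4t&\ge\mathrm{KL}(R_x\Vert Q'_x)\ge\mathbb E_{R_x}\log h-t\\
&\ge\mathrm{KL}(R'_x\Vert Q'_x)-\frac t2\log\frac{17}{t^3}-t.
\end{aligned}
$$

The total loss is at most $8\sqrt t$. Average with weights $w_x$, take the infimum over $Q$, and exchange $R$ and $R'$. ∎

### C.3 Proof of Theorem 1

By (3), $\Delta^{-2}/C_K\le T^\star\le C_K\Delta^{-2}$ on $\mathcal P_4$, where $C_K$ depends only on $K$. In every model below, $P_0(1|z)=1/2$. Each arm $x\ge2$ has the mediator law of arm $0$ and $P_x(1|z)=1/4$.

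**Step 1: the term $TL$.** For $|h|\le1/4$, let $P^{[h]}$ have uniform mediators and $P_1(1|z)=1/2+h$. Taking $h=\sqrt{C_K/T}$ gives $T/C_K^2\le T^\star\le T$. Then (2) gives a lower bound of order $TL$.

It remains to obtain the second term of (i). We may assume that $M/L$ exceeds a large absolute constant, since otherwise that term is $O(TL)$. Put $k=\lceil2\log(M/L)\rceil$.

**Step 2: a measure with vanishing moments.** A polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $(|y|+\sqrt{y^2-1})^d$ at every real $|y|\ge1$ (Rivlin, 1990). After rescaling, every polynomial $p$ of degree less than $k$ satisfies

$$
|p(0)|\le\Big(\frac{k+1}{k-1}\Big)^{k-1}\max_{[k^{-2},1]}|p|\le8\max_{[k^{-2},1]}|p|.
$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\eta$ on $[k^{-2},1]$, of total variation at most $8$, with $\int p\,d\eta=p(0)$ for all such $p$.

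Put $\nu(du)=\eta(du)/(8k^2u)$, which has total variation at most $1$. Complete $|\nu|$ to a probability measure $\Pi$ by adding mass at $k^{-2}$. Let $f=d\nu/d\Pi\in[-1,1]$. Then

$$
\mathbb E_\Pi[u]\le\frac2{k^2},\qquad\mathbb E_\Pi[uf(u)]=\frac1{8k^2},\qquad\mathbb E_\Pi[u^mf(u)]=0\quad(2\le m\le k).\tag{8}
$$

**Step 3: two priors.** For each of $M'=M-1$ mediator values, independently draw $u\sim\Pi$. Then draw signs $(\sigma,\sigma')$ with probabilities $\frac14(1\pm\sigma\sigma'f(u)/2)$. The choice of $\pm$ defines the two priors.

Let $\Lambda=k/40$ and $\lambda=\Lambda u$. Give this mediator value weight $\lambda(1+\sigma/3)$ under arm $0$ and weight $\lambda$ under arm $1$, and set $P_1(1|z)=1/2+\sigma'/4$. Give the last mediator value weight $2n$ under both arms and $P_1(1|z)=1/2$, where

$$
n=\lfloor c_K'M\sqrt T/k\rfloor.
$$

Dividing by the total weights $S_0$ and $S_1$ defines the mediator laws. The model lies in $\mathcal P_4$, since $P_0(z)\le2P_1(z)$. We have

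$$
\theta(1)-\theta(0)=\frac{\Lambda W}{S_0},\qquad W=\sum\frac{u(1+\sigma/3)\sigma'}4,\qquad\mathbb E_\pm[W]=\pm\frac{M'}{192k^2}.
$$

By Hoeffding's inequality, the event

$$
\pm W\ge\frac{M'}{384k^2}\quad\text{and}\quad\sum u\le\frac{3M'}{k^2}\tag{9}
$$

fails with probability at most $2\exp(-c_1M/k^4)$, where $c_1>0$ is absolute. This is at most $\delta/10$ because $M/L$ is large.

On (9), the minus prior makes arm $0$ the unique best arm. The plus prior makes arm $1$ the unique best arm. Its gap is at least $c_2\min\{1,M/(nk)\}$ for an absolute $c_2>0$, since $S_0\le2n+4\Lambda M'/k^2$. Choose $c_K'$ small and then $T_K$ large, so that this gap implies $T^\star\le T$ and so that $n\ge100$.

**Step 4: the priors are hard to distinguish.** For each $z$, observe three independent Poisson counts with means $S_0P_0(z)$, $S_1P_1(z,1)$ and $S_1P_1(z,0)$. The last mediator value has the same count law under both priors. The other triples are i.i.d., with mixture law $F_+$ or $F_-$.

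Let $U_i(\lambda,\sigma)$ be the probability that the first count is $i$. Let $U'_{jl}(\lambda,\sigma')$ be the probability that the other two are $j$ and $l$. Averaging over uniform signs,

$$
(F_+-F_-)(i,j,l)=\mathbb E_\Pi\Big[f(u)\;\mathbb E_\sigma[\sigma U_i]\;\mathbb E_{\sigma'}[\sigma'U'_{jl}]\Big].
$$

Both inner expectations vanish at $\lambda=0$, so the power series of their product starts at degree two. The terms of degree $2,\dots,k$ integrate to zero by (8).

The three means sum to at most $7\lambda/3$. So the absolute coefficients of $\lambda^m$, summed over $(i,j,l)$, are at most $5^m/m!$. Hence

$$
\|F_+-F_-\|_1\le\sum_{m>k}\Big(\frac{5e\Lambda}m\Big)^m\le e^{-k}.
$$

Also $F_+/F_-\in[1/3,3]$, so $\mathrm{KL}(F_+\Vert F_-)\le\sum(F_+-F_-)^2/F_-\le2e^{-k}$. The divergence between the two laws of all the counts is therefore at most $2Me^{-k}<L/3$.

**Step 5: simulation.** Suppose that $\mathbb E_P[\tau_\delta]\le n/10$ for all $P\in\mathcal P_4$ with $T^\star\le T$. Listed in random order, the counts give i.i.d. draws from $P_0(z)$ and from $P_1(z,y)$. Since $S_0,S_1\ge2n$, Chebyshev's inequality shows that both lists have length at least $n$ with probability at least $0.96$.

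In that case we can simulate the first $n$ pulls of the algorithm, using independent coins for the outcomes of the arms $x\ne1$. Let $E$ be the event that the simulation is possible and returns arm $1$ within $n$ pulls. Correctness, Markov's inequality and (9) give $\mathbb P_+(E)\ge0.7$ and $\mathbb P_-(E)\le1.1\delta$. By data processing, the divergence is at least

$$
0.7\log\frac1{1.1\delta}-\log2\ge\frac L3.
$$

This contradicts Step 4. Since $k\le3\log(2+T+M/L)$, part (i) follows.

**Step 6: the iterated logarithm.** One pull has divergence at most $6(h-h')^2$ between $P^{[h]}$ and $P^{[h']}$. Let $h_j=2^{-j^2}$ and $n_j=h_j^{-2}(\log j)/12$. Suppose that $\mathbb E[\tau_\delta]\le n_j/10$ under $P^{[h_j]}$ for all large $j$.

Since $n_{j-1}h_j^2\to0$, Pinsker's inequality and correctness under $P^{[\pm h_j]}$ show that $\tau_\delta\le n_{j-1}$ has probability at most $2\delta+o(1)$ under $P^{[h_j]}$. For large $j$, the event $E_j=\{n_{j-1}<\tau_\delta\le n_j\}$ thus has probability at least $1/2$ under $P^{[h_j]}$.

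Let $p_j$ be its probability under $P^{[0]}$. Data processing gives $\frac12\log(1/p_j)-\log2\le6h_j^2n_j$, so $p_j\ge1/(4j)$. This is impossible, because the events $E_j$ are disjoint. Hence $\mathbb E[\tau_\delta]>n_j/10$ under $P^{[h_j]}$ for infinitely many $j$. As $\log\log T^\star(P^{[h_j]})\sim2\log j$, part (ii) follows. ∎

### C.4 Proof of Proposition 3

A wrong answer at time $t$ requires $\sum_xN_x\mathrm{KL}(\hat P_x\Vert P_x)$ to reach the threshold in (4). Fix a table of counts at time $t$. Its probability under $P$ equals $\exp(-\sum_xN_x\mathrm{KL}(\hat P_x\Vert P_x))$ times its probability under its own empirical collection, because the factors from the sampling rule cancel.

There are at most $(t+1)^{2KM}$ tables. The error probability is therefore at most

$$
\sum_{t\ge1}\frac{\delta}{\pi^2t^2(t+1)^{4KM}}\le\frac{\delta\,2^{-4KM}}6.
$$

Applying (2) with this smaller error probability proves the claim. ∎

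### C.5 Proof of Lemma 1

We intersect at most $C$ events, each of which fails with probability at most $(2+s)e^{-s}$.

**Step 1: counts.** If $M+s\le n$, apply Bernstein's inequality, with $2M+s$ in place of $s$, to each of the $4^M$ signed sums of the counts of arm $x$. Otherwise, use it to obtain $N_x\le3n$. In both cases,

$$
\sum_{z,y}|N_{x,z,y}-n_xP_x(z,y)|\le4n\chi.\tag{10}
$$

This proves (a).

**Step 2: unbalanced cells.** Let $\Gamma=\kappa K/\epsilon$. From now on $r\ge\gamma^{-3}$, so $B\ge\gamma^{-3/20}\ge8\Gamma$. Fix $x$, and put $\alpha_z=n_0P_0(z)$ and $u_z=n_xP_x(z)$. Then $\alpha_z\le\Gamma u_z$.

Call $(x,z)$ *unbalanced* if $N_{0,z}>8\Gamma N_{x,z}$. This cannot happen for $x=0$. For $x\ne0$, the variable $F_z=N_{0,z}/(4\Gamma)-N_{x,z}$ satisfies

$$
\mathbb E[e^{F_z}]=\exp\big(\alpha_z(e^{1/(4\Gamma)}-1)-u_z(1-e^{-1})\big)\le1.
$$

For $q\in\{0,B\}$, let $U_z(q)=N_{0,z}\mathbf 1\{(x,z)\text{ is unbalanced and }N_{0,z}>q\}$. When $U_z(q)>0$, we have $F_z\ge N_{0,z}/(8\Gamma)\ge(U_z(q)+q)/(16\Gamma)$. Hence $\mathbb E[e^{U_z(q)/(16\Gamma)}]\le1+e^{-q/(16\Gamma)}$. By independence over $z$ and Markov's inequality, with probability at least $1-e^{-s}$,

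$$
\sum_zU_z(q)\le16\Gamma\big(Me^{-q/(16\Gamma)}+s\big).\tag{11}
$$

**Step 3: the bias.** A cell that is not light and has $\omega_{x,z}<\hat p_z$ is unbalanced and has $N_{0,z}>B$. By (11), such cells contribute at most $C(M/B+s)$ to $n_0A_4$.

The light cells of arm $x$ contribute at most $\sum_zN_{0,z}\psi(u_z)$. By Lemma 4, this sum has coefficients in $[0,1]$ and mean at most $2\Gamma M/k$. Bernstein's inequality bounds it by $4\Gamma M/k+s$. Thus

$$
A_4\le\frac Cn\Big(\frac Mk+s\Big)\le C\zeta.
$$

**Step 4: the variance.** The function $\varphi(\alpha,u)=\min\{\alpha,8\Gamma u\}^2/u$ is $C$-Lipschitz on $\mathbb R_+^2$, and $\varphi(\alpha_z,u_z)=\alpha_z^2/u_z$. In every cell,

$$
n_0^2\,\omega_{x,z}^2/N_{x,z}\le\varphi(N_{0,z},N_{x,z})+BU_z(0).
$$

By (10) and (11), simultaneously for all $f\in[0,2]^{\mathcal Z}$,

$$
n\sum_z\frac{\omega_{x,z}^2}{N_{x,z}}f_z\le\frac1{w_x}\sum_z\frac{P_0(z)^2}{P_x(z)}f_z+C\chi+\frac{CB(M+s)}n.\tag{12}
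$$

By (a) and regularity, any $h$ feasible in $\hat v_{ab}$ satisfies $\sum_zP_x(z)h_z\le\rho+C\chi$ and $\sum_z\hat P_0(z)h_z\le C(\rho+\chi)$. Apply (12) with $f_z=\hat P_x(1|z)\hat P_x(0|z)+h_z$. Then use (a) and (7) to replace the empirical probabilities by the true ones. This gives

$$
n\hat v_{ab}\le V_{ab}(P,w)+C(\rho+\chi)+CB(M+s)/n.
$$

Taking $f=1$ in (12) gives $nv_{ab}\le C+CB(M+s)/n$.

**Step 5: conclusion.** Substitute these bounds into $\mathrm{rad}(\hat v_{ab},\ell)$ and $\mathrm{rad}(v_{ab},s)$. The terms involving $B$ are at most

$$
\frac{CB^2}n\Big(\sqrt{M(s+\ell)}+s+\ell\Big)\le\frac Cn\Big(\frac Mk+kB^4(s+\ell)\Big)\le C\zeta.
$$

Here we used the AM–GM inequality, $kB^4\le B^5\le Cr^{1/4}$, and $k\ge\log(2+r)/44$. This proves the bound on $\mathrm{rad}(\hat v_{ab},\ell)$. The bound on $|\hat\Delta_{ab}-\Delta_{ab}|$ follows from (6), Lemma 5 and Step 3. ∎

### C.6 Proof of Lemma 2

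**Step 1: common estimates.** Work on the event of Lemma 1 with $s=\gamma^{20}\Delta\sqrt n$. Proposition 1 gives $n\ge r\ge\max\{1,\Delta^{-2}/C\}$. Together with the hypothesis on $M$, this yields

$$
\sqrt{s/n}+\zeta\le C\big(\gamma^{10}+r^{-1/4}\big)\Delta.\tag{13}
$$

If also $r\Delta^2\le\gamma^{-3}$, then $M/n\le2\gamma^{20}\Delta\sqrt r\le\gamma^{18}$ and $\chi\le2\gamma^9$. In that case,

$$
\|\hat P-P\|\le\gamma^8,\qquad|N_x/n_x-1|\le\gamma^8,\qquad\beta\le\ell+\gamma^8n.\tag{14}
$$

Let $a=x^\star$ and fix $b\ne a$.

**Step 2: the case $r\le\gamma^{-3}$.** Here (14) applies. By Propositions 2 and 4, the first statistic in (5) is at least

$$
(1-\gamma^8)\,n\,\big(G_{ab}(P,w)-8\gamma^4\big)-2\gamma^4n\ge(1+5\epsilon)\ell-11\gamma^4n.
$$

Since $\gamma^4n\le\gamma\ell$, this exceeds $\beta$.

**Step 3: the case $r>\gamma^{-3}$.** By Lemma 1(b) and (13), the second test in (5) succeeds provided that

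$$
\frac{2V_{ab}(P,w)+C(\rho+\chi)}r<(1-\epsilon)^2\Delta_{ab}^2.\tag{15}
$$

If $r\Delta_{ab}^2\ge1/\gamma$, the left side is at most $C\gamma\Delta_{ab}^2$, so (15) holds.

Otherwise $\Delta_{ab}\le\gamma$ and (14) applies, which gives $\rho+\chi\le C\gamma$. By Proposition 1, the left side of (15) is then at most

$$
(1+C\gamma)\frac{\Delta_{ab}^2}{rG_{ab}(P,w)}\le\frac{1+\epsilon}{1+5\epsilon}\Delta_{ab}^2<(1-\epsilon)^2\Delta_{ab}^2.\qquad∎
$$

### C.7 Proof of Lemma 3

Apply Lemma 1 with $n=r=m$ and $s=\gamma^{20}\Delta\sqrt m$. Then $\chi\le2\gamma^{10}$, and (13) holds as before. Hence

$$
\|\hat P-P\|\le\gamma^8,\qquad|\hat\Delta_{ab}-\Delta_{ab}|\le\gamma\Delta\quad\text{for all }a\ne b.
$$

In particular, the pilot selects $a=x^\star$. Fix $b\ne a$ and $w\in\Sigma^\epsilon$.

If $\hat\Delta_{ab}\le\gamma$, then $\Delta_{ab}\le2\gamma$. Proposition 1 gives $|\hat G_b(w)/G_{ab}(P,w)-1|\le C\gamma$.

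Otherwise $\Delta_{ab}\ge\gamma/2$, so $G_{ab}(P,w)\ge\gamma^2/C$. Propositions 2 and 4 give $|\hat G_b(w)-G_{ab}(P,w)|\le9\gamma^4$, and the same relative bound follows.

Thus $\hat G(w)/G(P,w)\in[1-\epsilon,1+\epsilon]$ on $\Sigma^\epsilon$, and

$$
G(P,\hat w)\ge\frac{(1-\epsilon)^2}{1+\epsilon}\sup_{w\in\Sigma^\epsilon}G(P,w)\ge\frac{1-4\epsilon}{T^\star}.\qquad∎
$$

### C.8 Proof of Theorem 3

Write $T=T^\star(P)$ and $y=2+T+M/L$. Put

$$
t^\star=(1+20\epsilon)TL+D\Big(T\log\log(e^eT)+\frac{M\sqrt T}{\log y}\Big),
$$

where $D$ is a sufficiently large absolute power of $\kappa$, chosen after $c_0$. Let $I$ be the stopping round. Fix $i$ with $t=t_i\ge t^\star$, and write $\ell=\ell_i$ and $r=t/\ell$.

**Step 1: the level.** Since $i\le2\epsilon^{-1}\log t$, we have $\ell\le(1+\epsilon)L+C\log\log(e^et)$. For large $D$, the inequality $t\ge DT\log\log(e^eT)$ implies $CT\log\log(e^et)\le\epsilon t$. Therefore

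$$
T\ell\le\Big(\frac{1+\epsilon}{1+20\epsilon}+\epsilon\Big)t\le(1-17\epsilon)t,
$$

and so $r\ge(1+17\epsilon)T$.

**Step 2: the condition on $M$.** We have

$$
2+\frac tL\ge2+T+\frac M{L\log y}\ge\frac y{\log y}\ge\sqrt y.
$$

The bound on $\ell$ in Step 1 gives $\ell\le C\sqrt{tL}$, so $r\ge\sqrt{t/L}/C$. Hence $\log(2+r)\ge(\log y)/C$ and

$$
t\log(2+r)\ge DM\sqrt T/C.\tag{16}
$$

By (3), the second hypothesis of Lemma 2 holds when $D$ is large.

**Step 3: the allocation.** We always have $G(P,\bar w_i)\ge\epsilon/(KT)$, because $\bar w_i\ge(\epsilon/K)w$ for every $w\in\Sigma_K$. So the first hypothesis of Lemma 2 holds whenever $r\ge2KT/\epsilon$.

Suppose instead that $r<2KT/\epsilon$. Then (16) gives

$$
t\ge\frac{DM\sqrt T}{C\log(2+T)}\ge\frac{DM}C,
$$

and also $t\ge DT$. Consider the rounds $j\le i$ with $t_j\ge\epsilon t$. There are at most $C$ of them, and they carry at least a fraction $1-\epsilon$ of the weight in $\bar w_i$. Their pilots have size at least $\epsilon^3t$, so they satisfy the hypotheses of Lemma 3 when $D$ is large.

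If all these pilots succeed, concavity gives $G(P,\bar w_i)\ge(1-5\epsilon)/T$. With Step 1, this yields $rG(P,\bar w_i)\ge1+5\epsilon$.

In both cases we apply Lemma 2 conditionally on the pilots. We obtain an absolute power $D'$ of $\kappa$ such that

$$
\mathbb P(I>i)\le C\exp\big(-\sqrt{t_i/T}/D'\big)\qquad\text{whenever }t_i\ge t^\star.\tag{17}
$$

**Step 4: the expectation.** Given the past, the number of pulls in round $i$ is Poisson with mean

$$
\epsilon^2t_i+t_i-t_{i-1}\le(1+2\epsilon)(t_i-t_{i-1}).
$$

Whether round $i$ is run depends only on the past. By (17),

$$
\begin{aligned}
\mathbb E_P[\tau_\delta]&\le(1+2\epsilon)\sum_{i\ge0}(t_{i+1}-t_i)\,\mathbb P(I>i)\\
&\le(1+2\epsilon)(1+\epsilon)t^\star+C\int_0^\infty e^{-\sqrt{t/T}/D'}dt.
\end{aligned}
$$

The integral equals $2D'^2T$. Finally, $(1+2\epsilon)(1+\epsilon)(1+20\epsilon)\le1+1/\kappa$. ∎

### C.9 Proof of Corollary 1

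Fix $P$. For large $j$ it lies in $\mathcal P_\kappa$, and every fixed power of $\kappa$ is polylogarithmic in $j$. Also $\mathrm{kl}(\delta,1-\delta)\sim j$. The limit of the expectation follows from Theorem 3 and (2).

For run $j$, let $i^\star$ be the first round with $t_{i^\star}\ge t^\star$, where now $t^\star=(1+o(1))T^\star j$. By (17), $\mathbb P(I>i^\star)\le C\exp(-\sqrt j/D')$, which is summable in $j$.

The number of pulls in the first $i^\star$ rounds is Poisson with mean at most $(1+o(1))T^\star j$. By Bernstein's inequality, the probability that it exceeds its mean by $j^{2/3}$ is also summable. The Borel–Cantelli lemma gives the almost sure statement. ∎
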